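# Nondeterministic Stack RNNs Correct Their Own Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A stack RNN with finite parameters never performs a pure push or pop, because every unintended action receives a weight bounded away from zero. The published recognition results for the renormalizing nondeterministic stack RNN (RNS-RNN) avoid this problem by assuming infinite parameters and exact arithmetic. We prove a threshold theorem that needs neither assumption. On an open set of finite parameters, an RNS-RNN with three PDA states can simulate any Turing machine, with quadratic slowdown and a constant output margin, on inputs of every length. This remains true when an adversary perturbs every stored number at every timestep by a small fixed amount. With polynomially many pause symbols after the input, the languages recognized in this robust sense are exactly those in P. Several standard benchmarks, including non-context-free ones, need no pauses. In contrast, any number of superposition stacks can robustly retain only $O(\sqrt n\log n)$ bits of an input of length $n$, so they cannot recognize marked palindromes, however many pauses they are given.

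## 1 Introduction

Differentiable stacks are meant to let a recurrent network go beyond finite automata without hiding unbounded information in the digits of its activations, as the construction of Siegelmann and Sontag (1992) does. The RNS-RNN (DuSell and Chiang, 2022) connects an LSTM to a weighted nondeterministic pushdown automaton (PDA). DuSell and Chiang (2023) proved that it recognizes all context-free languages and their finite intersections, and observed that it can use nondeterminism to imitate several stacks. Their proofs, however, set parameters to $\pm\infty$ and distinguish exponentially small readings from zero.

These assumptions matter. An LSTM's hidden state is bounded, so finite parameters give every unintended transition at least a constant weight at every timestep. The intended run can then have an exponentially small share of the total weight. Kaszás et al. (2026) showed that this effect defeats the superposition stack of Joulin and Mikolov (2015): a token pushed $n$ steps ago is retrieved with probability $O(n^{-1/2})$. Stogin et al. (2020) obtained a stable, Turing-complete memory by changing the architecture, so that a sigmoid restores every stack cell at every step. The RNS-RNN has no such mechanism. Its distribution over stacks evolves linearly, apart from one normalization, and its controller sees only the top symbol. To our knowledge, it was not known whether it can recognize even one non-regular language at all lengths while tolerating a fixed amount of noise.

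We show that it can recognize every decidable language in this way. Normalization is enough for error correction, because it lets the controller suppress runs that disagree with what it has just read. We first prove that an unmodified RNS-RNN can simulate a universal class of machines in real time, below a noise threshold that is independent of the input length. We then deduce that robust recognition with polynomial delay captures exactly P. Finally, we prove that superposition stacks cannot do the same, whatever encoding their controller uses. The results concern what the networks can represent, and we make no claim about learning.

## 2 Stack RNNs

We use the framework of DuSell and Chiang (2023). At step $t$, an LSTM *controller* receives a one-hot input $\mathbf x_t$ and the previous stack *reading* $\mathbf r_{t-1}$. It computes

$$\mathbf c_t=\mathbf f_t\odot\mathbf c_{t-1}+\mathbf i_t\odot\mathbf g_t,\qquad \mathbf h_t=\mathbf o_t\odot\tanh\mathbf c_t,$$

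where $\mathbf h_0=\mathbf c_0=\mathbf 0$. The gates $\mathbf i_t,\mathbf f_t,\mathbf o_t$ are logistic sigmoids $\sigma$ of affine functions of $(\mathbf x_t,\mathbf r_{t-1},\mathbf h_{t-1})$, and the candidate $\mathbf g_t$ is the $\tanh$ of such a function. The stack actions are computed from $\mathbf h_t$, as is the *output* $\sigma(\mathbf W_2\,\sigma(\mathbf W_1\mathbf h_t+\mathbf b_1)+b_2)$. Throughout this paper, all parameters are finite.

### 2.1 Superposition stack RNN

The stack is a sequence of vectors $V_t[0],V_t[1],\dots$, initially zero, and the reading is $V_t[0]$. The controller emits a vector $\mathbf v_t$ with entries in $[-1,1]$, and a distribution $(a^{\rm push}_t,a^{\rm noop}_t,a^{\rm pop}_t)$ that is the softmax of an affine function of $\mathbf h_t$. With the convention $V_{t-1}[-1]=\mathbf v_t$,

$$V_t[i]=a^{\rm push}_tV_{t-1}[i-1]+a^{\rm noop}_tV_{t-1}[i]+a^{\rm pop}_tV_{t-1}[i+1].\tag{1}$$

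### 2.2 Renormalizing nondeterministic stack RNN

Let $Q$ be the PDA's states, $\Gamma$ its stack alphabet, and $(q_0,\bot)$ its initial state and symbol. A transition starts from a state and a top symbol, changes the state, and pushes, replaces or pops. The transition weights are $\Delta_t=\exp(\mathbf W\mathbf h_t+\mathbf b)$. The runs are summed by a dynamic program due to Lang (1974). For $t\ge1$ and $-1\le s<t$,

$$\begin{aligned}
\gamma[s,q,x\to t,r,y]={}&\mathbb I[s=t-1]\,\Delta_t[q,x\to r,\mathrm{push}\ y]\\
&+\sum_{q',z}\gamma[s,q,x\to t{-}1,q',z]\,\Delta_t[q',z\to r,\mathrm{repl}\ y]\\
&+\sum_{k=s+1}^{t-2}\sum_{q'',q',z}\gamma[s,q,x\to k,q'',y]\,\gamma[k,q'',y\to t{-}1,q',z]\,\Delta_t[q',z\to r,\mathrm{pop}],
\end{aligned}\tag{2}$$

$$\alpha_t[r,y]=\sum_{s,q,x}\alpha_s[q,x]\,\gamma[s,q,x\to t,r,y].\tag{3}$$

Initially $\gamma[-1,q_0,\bot\to0,q_0,\bot]=\alpha_{-1}[q_0,\bot]=\alpha_0[q_0,\bot]=1$, and the other entries at these times are zero. The reading is $\mathbf r_t=\alpha_t/Z_t$, where $Z_t=\sum_{r,y}\alpha_t[r,y]$.

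## 3 Robust recognition power

We strengthen the definition of recognition so that it cannot depend on exact values. We also allow the input to be followed by pause symbols $\square$.

**Definition 1.** In an *$\varepsilon$-execution* of a stack RNN, an adversary may do all of the following.

1. Change each parameter by at most $\varepsilon$.
2. At every step $t$, change each entry of $\mathbf h_{t-1}$, $\mathbf c_{t-1}$ and $\mathbf r_{t-1}$ by at most $\varepsilon$ before the controller uses it.
3. In an RNS-RNN, multiply each newly computed entry of $\Delta$, $\gamma$ and $\alpha$ by a factor in $[1-\varepsilon,1+\varepsilon]$ before it is stored. Later entries are computed from the stored values.

A network *robustly recognizes $L$ with delay $f$* if there is an $\varepsilon>0$ such that, for every $w$ and every $\varepsilon$-execution on $w\cdot\texttt{EOS}\cdot\square^{f(|w|)}$, the last output is at least $2/3$ if $w\in L$ and at most $1/3$ otherwise. Delay zero is called *real time*.

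The parameters that robustly recognize a language with a given delay form an open set. The definition covers exact arithmetic, and it also covers storing the stack's tensors in floating point with a fixed number of significant bits. In particular, a construction cannot rely on small weights underflowing to zero.

Our simulation applies to Turing machines whose head moves on a regular schedule.

**Definition 2.** A *sweeping machine* has a deterministic finite control and one tape, and reads one input symbol per step. It first *records*, appending one cell to the right end of the initially empty tape at each step, until its control decides to stop. Suppose this takes $n\ge1$ steps. It then performs sweeps $j=1,2,\dots$, leftward for odd $j$ and rightward for even $j$. In sweep $j$ it reads and rewrites the $n+j-1$ existing cells, one per step, and takes one more step to append a cell at the end it has reached. Some control states are accepting.

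**Theorem 1 (Threshold theorem).** *For every sweeping machine $S$ there are an RNS-RNN with $|Q|=3$ and an $\varepsilon>0$ with the following property. In every $\varepsilon$-execution on every input, the output at step $t$ is at least $2/3$ if $S$ is in an accepting state after step $t$, and at most $1/3$ otherwise.*

*Proof sketch.* Each PDA state holds one stack. The controller gives a large weight only to the three transitions that agree with the top symbols it has read, and it uses feedback to keep the three stacks equally heavy. A run that has made a mistake is therefore penalized whenever it exposes a wrong symbol.

The danger is a mistake that stays hidden, such as a run that has slipped along a repetitive input, or one that is reading an old copy of the tape. We prevent this by attaching markers to all cells, in such a way that misaligned runs seldom see the expected marker. The markers must be produced at one per step, while the input is still arriving, by the same unreliable memory that they protect. Two stacks do this while the third records the input.

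Mistakes can also be nested, since an erroneous stack can be buried under later symbols and uncovered again. We expand (2) into trees that describe all such deviations, and prove that at least $1/12$ of the nodes of every tree use an unintended transition. There are only exponentially many trees of each size, so their total weight is bounded by a convergent geometric series, uniformly in time. Appendix A gives the full proof. ∎

The markers adapt the idea of synchronization strings (Haeupler and Shahrasbi, 2017; Cheng et al., 2018). Those strings control alignments of two sequences, whereas we must control trees of alignments in a memory that is continually recopied, so we give our own construction. Summing over deviations follows Peierls (1936). Organizing rare events by scale is familiar from reliable cellular automata and Turing machines (Gács, 2001; Çapuni and Gács, 2021).

**Corollary 2.**

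*(a) RNS-RNNs robustly recognize $w\#w^R$, $w\#w^R\#w$, $w\#^{|w|}w$ (for $w\in\{0,1\}^*$) and $a^nb^nc^n$ in real time.*

*(b) If a multitape Turing machine decides $L$ in time $T(n)\ge n+1$, then an RNS-RNN robustly recognizes $L$ with delay $O(T(n)^2)$.*

*(c) A language is robustly recognized by an RNS-RNN with polynomial delay if and only if it is in* P.

The proof is in Appendix B. The four languages in (a) are among the benchmarks of DuSell and Chiang (2023), and the last three are not context-free.

## 4 Capacity of the superposition stack

Kaszás et al. (2026) bound the probability of retrieving an individual token from a superposition stack. That leaves open whether a controller could protect its input by a code, by markers like ours, or by using several stacks. Starting from their observation that depths follow a random walk, we rule out all such strategies in the robust setting.

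**Theorem 3.** *Suppose that an LSTM with any fixed number of superposition stacks robustly recognizes $L$, with any delay. Then the strings of length $n$ fall into at most $2^{O(\sqrt n\log n)}$ Myhill–Nerode classes of $L$. In particular, $L$ is not $\{w\#w^R\mid w\in\{0,1\}^*\}$.*

*Proof sketch.* Finite parameters force the cells at depths $i$ and $i+1$ to differ by $O(i^{-1/2})$. The whole stack is therefore close to a step function with $O(\sqrt n)$ pieces. Two close stacks stay close under the same actions, so the adversary can make them indistinguishable. Appendix C gives the full proof. ∎

## 5 Conclusion

The RNS-RNN does not need infinite parameters or exact arithmetic to compute beyond finite automata. Below a fixed noise threshold it is a universal computer, while superposition stacks cannot even retain their input.

Our stack alphabet is very large and our threshold very small, and we have not tried to optimize either. Universality also uses pause symbols. We leave open whether every context-free language, or the copy language $w\#w$, can be robustly recognized in real time.

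## A Proof of Theorem 1

Sections A.1–A.3 construct a deterministic three-stack machine that simulates $S$ and marks its cells. Sections A.4 and A.5 prove combinatorial facts about its runs. Sections A.6 and A.7 construct and analyze the network. Distances in $\mathbb Z^2$ use the maximum norm.

### A.1 A marker sequence

For $i\ge0$, put

$$d_i=2\cdot3^{i+4},\qquad B_i=2^{d_i},\qquad \ell_i=B_0\cdots B_{i-1},$$

so that $\ell_0=1$ and $\ell_i\le\sqrt{B_i}$. The polynomial $X^{2\cdot3^k}+X^{3^k}+1$ is irreducible over $\mathbb F_2$ for every $k$ (van Lint, 1999, Theorem 1.1.28). Hence we can do arithmetic in the field $\mathbb F_{B_i}$ in time polynomial in $d_i$. We identify its elements with $d_i$-bit strings and with $0,\dots,B_i-1$.

A *name of level $i$* is a pair of elements of $\mathbb F_{B_i}$. A name of level $i+1$ has $6d_i$ bits, which we read as the coefficients of a polynomial $g$ of degree at most 5 over $\mathbb F_{B_i}$. Its *children* are the names $(e,g(e))$ for $e=0,\dots,B_i-1$, in that order. (Pairing code symbols with their indices follows Schulman and Zuckerman, 1999.)

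Expanding a name of level $i$ down to level 0 gives a *block* of $\ell_i$ letters. The first child of a zero name is a zero name. The blocks of the zero names are therefore prefixes of one infinite sequence $\mu(0)\mu(1)\cdots$ over a finite alphabet.

Let $\nu_i(p)$ be the name of the level-$i$ block containing position $p$. If $\mu(p)=\mu(p')$, the *level* of $(p,p')$ is the largest $i$ such that $\nu_k(p)=\nu_k(p')$ for all $k\le i$. It is $\infty$ if there is no largest such $i$.

**Lemma 4.**

*(a) If $(p,p')$ has level at least $i$, then $\ell_{i+1}$ divides $p-p'$. In particular, the level is infinite only if $p=p'$.*

*(b) For any $D$ and any interval $I$ of diameter less than $\ell_{i+1}$, at most $10\ell_i$ pairs $(p,p+D)$ with $p\in I$ have level exactly $i$.*

*(c) A multitape Turing machine can write $\mu$, finishing the first $N$ letters within $O(N)$ steps.*

*Proof.* The first component of $\nu_k(p)$ is the digit $\lfloor p/\ell_k\rfloor\bmod B_k$, which gives (a).

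For (b), we may assume that $\ell_{i+1}$ divides $D$. As $p$ ranges over one block of level $i+1$, so does $p+D$. Level exactly $i$ requires the polynomials of these two blocks to be different and to agree at the $i$th digit of $p$. This holds for at most five digits, hence for at most $5\ell_i$ positions. The interval meets at most two blocks.

For (c), traverse the blocks depth first, keeping the current names and child counters on a stack. Producing a name of level $i$ costs $d_i^{O(1)}=2^{O(i)}$ steps. The first $N$ letters involve $O(\log\log N)$ levels and $\lceil N/\ell_i\rceil$ names of level $i$. The total cost is $O(N)$. ∎

### A.2 Marking the tape

Using extra tracks, a sweeping machine can simulate any fixed number of steps of a multitape Turing machine in every four sweeps, even with several heads per tape. This is the usual one-tape simulation. Each cell holds a block of simulated symbols, and head positions are flagged. One sweep collects the symbols near the heads, and the next two update them. The tape grows at both ends fast enough to contain all heads.

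Apply this to Lemma 4(c), with a second head following the writing head along $\mu$, and with a finite prefix of $\mu$ stored in the control. We may then assume that the machine knows $\mu(j-1)$ at the start of sweep $j$.

Call the tape after recording *row 0*, and the tape after sweep $j$ *row $j$*. Suppose that row 0 carries a *seed* word $\lambda_1\cdots\lambda_n$ on an extra track. Define a two-sided word by

$$\Lambda(-1-k)=\mu(k),\qquad \Lambda(p)=\lambda_{p+1}\ \ (0\le p<n),\qquad \Lambda(n+k)=\mu(k),$$

for $k\ge0$, using disjoint alphabets for the three parts. Number the cells of row $j$ from the left by $u=0,\dots,n+j-1$. Cell $u$ has *position* $(u,v)$, where $v=u-j$, and *marker* $(\Lambda(u),\Lambda(v))$.

The machine can maintain these markers. Sweep $j$ must append $\mu(j-1)$ to the first marker track and prepend it to the second. It does so by copying one track and shifting the other by one cell in the direction of the sweep. The following geometric fact is immediate.

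**(G)** Cells written at consecutive steps have positions at distance at most 1. So do the cell read and the cell written in the same step.

The *auxiliary machine* skips recording, so it has $n=0$, and it does nothing but maintain its markers. Its row $j$ has length $j$. Let $\pi(t)$ be the position and $\lambda_t$ the marker of the cell it writes at step $t$. From now on, every seed is a prefix of this sequence $\lambda_1\lambda_2\cdots$.

If $\lambda_t=\lambda_{t'}$, both components of the markers agree, and each gives a pair of indices into $\mu$. Define the level of $(t,t')$ as the smaller of the levels of these two pairs.

**Lemma 5.** *Let $\ell=\ell_{i+1}$, and let $I$ be an interval of steps of diameter at most $\ell/4$.*

*(a) If $(t,t')$ has level at least $i$, then $\pi(t)-\pi(t')\in\ell\mathbb Z^2$.*

*(b) If $I'$ is a set of steps whose positions have diameter at most $\ell/4$, then at most $20\ell_i\sqrt\ell$ pairs in $I\times I'$ have level exactly $i$.*

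*(c) If $I'$ is an interval of diameter at most $\ell/4$, then the pairs in $I\times I'$ of level at least $i$ have at most two distinct differences $t-t'$.*

*Proof.* Part (a) follows from Lemma 4(a). In (b) and (c), the offsets $\pi(t)-\pi(t')$ vary by at most $\ell/2$, by (G). So all pairs of level at least $i$ have the same offset $D$, and $t$ determines $t'$.

Within one row, each coordinate takes each value at most once. Lemma 4(b), applied to both coordinates, allows at most $20\ell_i$ values of $t$ per row. If $I$ meets $k\ge 2$ rows, it contains $k-2$ complete rows of different lengths. Hence $(k-2)^2/2\le\ell/4+1$, so $k\le\sqrt\ell$. This proves (b).

For (c), suppose first that neither interval meets a row longer than $\ell$. Then each coordinate ranges over at most $\ell$ consecutive values, so $D=0$ and $t=t'$. Otherwise one interval, say $I$, meets such a row, and so meets at most two rows. The offset $D$ determines the row of $t'$ from that of $t$. Their indices differ by a multiple of the even number $\ell$, so they are swept in the same direction. Thus $t-t'$ is constant on each row meeting $I$. ∎

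Equal letters of $\Lambda$ lie in the same part, so each pair $(p,p')$ with $\Lambda(p)=\Lambda(p')$ inherits a level from $\mu$ or from $\lambda$.

**Lemma 6.** *Let $\ell=\ell_{i+1}$. For every seed, including the empty one, $\Lambda$ has the following properties.*

*(a) If $p\ne p'$ and $(p,p')$ has level at least $i$, then $|p-p'|\ge\ell$.*

*(b) If $I,I'$ are intervals of diameter at most $\ell/4$, then the pairs in $I\times I'$ of level at least $i$ have at most four distinct differences, and at most $40\ell_i\sqrt\ell$ of them have level exactly $i$.*

*Proof.* Part (a) follows from Lemma 4(a) in the outer parts, and from Lemma 5(a) and (G) in the seed. In (b), each outer part contributes at most one difference and $10\ell_i$ pairs, by Lemma 4. The seed contributes at most two differences and $20\ell_i\sqrt\ell$ pairs, by Lemma 5. ∎

### A.3 A three-stack machine

Sweep $j$ can be performed on two stacks. The *reader* holds row $j-1$ in the order in which it was written, so its top is the next cell to be read. At each step, the *writer* pushes the cell being written. The reader pops the cell being read, except that it never pops the first-written cell of a row, which carries a flag. On steps when the reader does not pop, it pushes a *dummy* cell. The stacks exchange roles after each sweep.

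Our machine $M$ has three stacks, each starting with $\bot$, and works in two phases.

1. During steps $1,\dots,n$, while $S$ records, stacks 1 and 2 run the auxiliary machine. Stack 3 pushes row 0 of $S$, attaching $\lambda_t$ to the cell pushed at step $t$.
2. Afterwards, stacks 1 and 3 run the sweeps of $S$, with markers seeded by $\lambda_1\cdots\lambda_n$. Stack 1 writes the odd rows on top of whatever it already holds. Stack 2 pushes dummies.

If $S$ never stops recording, there is only the first phase. A *cell* now means one occurrence of a symbol pushed by $M$. Its symbol records its stack number, flag, marker, tape contents and *type*. The type is *auxiliary*, *log* (row 0 of $S$), *main* (later rows of $S$), or *dummy*. Let $\Gamma$ consist of these symbols and $\bot$. Write $\operatorname{push}(c)$ and $\operatorname{pop}(c)$ for the steps at which cell $c$ is pushed and popped.

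At each step, every stack pushes or pops. These operations depend only on the finite control, the input symbol and the three top symbols. Two further properties hold by construction.

**(M1)** A cell pushed at step 1, or immediately after a pop on the same stack, is never popped. Indeed, it is flagged or a dummy.

**(M2)** Popping $c$ uncovers the cell pushed on that stack at step $\operatorname{push}(c)-1$.

Take $Q=\{1,2,3\}$ and $q_0=1$. Let $y_a(t)$ be the top symbol of stack $a$ after step $t$. The *configuration* of stack $a$ is $(a,y_a(t))$ at time $t\ge1$, and $(q_0,\bot)$ at time 0. Its *intended transition* at step $t$ starts from its configuration at time $t-1$, performs the operation that $M$ performs on that stack, and enters state $a$.

An *item* is an index $(s,q,x\to t,r,y)$ of $\gamma$, and its *span* is $(s,t)$. Suppose that the top cell of stack $a$ at time $t$ was pushed at step $s+1$, and that the stack had configuration $(q,x)$ at time $s$. Then $(s,q,x\to t,a,y_a(t))$ is the *true item* of stack $a$ at time $t$. The initial item $(-1,q_0,\bot\to0,q_0,\bot)$ is also true. All other items are *false*.

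### A.4 Coincidences are sparse

Fix a run of $M$. A *link* is the span of a true item, or a pair $(t-1,t)$. For $s\le t$, let $\rho(s,t)$ be the least number of links in an increasing path from $s$ to $t$. By (M2), every link that is not of the form $(t-1,t)$ is $(\operatorname{push}(c)-2,\operatorname{pop}(c))$ for some cell $c$.

A *coincidence* is a pair $(c',c)$ of distinct cells with the same symbol, such that $c$ is popped and $\operatorname{push}(c')<\operatorname{pop}(c)$. Its *span* is $(\operatorname{push}(c')-1,\operatorname{pop}(c)-1)$. Informally, it is an opportunity for an erroneous run to pass off $c'$ as $c$.

**Lemma 7.** *The coincidences can be partitioned into classes, each with associated positive numbers $R$ and $\theta$, such that the $\theta$'s sum to at most $1/18$ and the following hold in every class.*

*(a) Every span $(s,t)$ satisfies $\rho(s,t)\ge R$.*

*(b) Suppose that $h$ members have spans with $s_h\le\dots\le s_1$ and $t_1<\dots<t_h$. If $\rho(s_{k'},s_k)\le R$ and $\rho(t_k,t_{k'})\le R$ for all $k<k'$, then $h\le\theta R$.*

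*Proof.* The two cells of a coincidence have the same type, which is not dummy. For each type we use a map $\psi$ from an interval of times to $\mathbb Z^2$.

- For auxiliary and log cells, the interval is $[0,2n]$. Put $\psi(t)=\pi(t)$ for $1\le t\le n$, $\psi(0)=\pi(1)$, and $\psi(t)=\pi(2n+1-t)$ for $n<t\le2n$.
- For main cells, the interval is $[n,\infty)$, and $\psi(t)$ is the position of the cell that $S$ writes at step $t$.

In both cases, consecutive times have images at distance at most 1. So do $\operatorname{push}(c)$ and $\operatorname{pop}(c)$, whenever both lie in the interval. This follows from (G) and from the identity $\operatorname{pop}(c)=2n+1-\operatorname{push}(c)$ for log cells. Consequently a link within the interval moves $\psi$ by at most 3, and

$$\|\psi(s)-\psi(t)\|\le3\rho(s,t).\tag{4}$$

Write $\psi(c)$ for $\psi(\operatorname{push}(c))$. If $(c',c)$ has span $(s,t)$, then $\psi(c')$ is within 1 of $\psi(s)$, and $\psi(c)$ is within 2 of $\psi(t)$.

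Next we assign levels. For auxiliary or main cells with positions $\psi(c)=(u,v)$ and $\psi(c')=(u',v')$, take the smaller of the levels of $(u,u')$ and $(v,v')$ in the relevant word $\Lambda$. For log cells, take the level of $(\operatorname{push}(c),\operatorname{push}(c'))$ in $\lambda$. The level is finite because the cells are distinct. A class consists of the coincidences of one type and one level $i$. Put

$$\ell=\ell_{i+1},\qquad R=\ell/20,\qquad \theta=6400\,\ell_i/\sqrt\ell .$$

Since $\theta\le6400B_i^{-1/4}$ and $B_0=2^{162}$, the sum over the three types and all levels is less than $1/18$.

By Lemmas 5(a) and 6(a), $\|\psi(c)-\psi(c')\|\ge\ell$. So $3\rho(s,t)+3\ge\ell$ by (4), which proves (a).

For (b), the $h$ members have distinct cells $c$. By (4), their points $\psi(c)$ have diameter at most $3R+4\le\ell/4$, and so do their points $\psi(c')$. We must show that $h\le320\ell_i\sqrt\ell$.

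*Log cells.* The times $t_k$ lie in $[n,2n]$. Every non-unit link ending in $(n,2n]$ starts before $n$, so $t_h-t_1=\rho(t_1,t_h)\le R$. The cells $c$ were therefore pushed within an interval of diameter at most $R$. Lemma 5(b) gives $h\le20\ell_i\sqrt\ell$.

*Auxiliary or main cells.* Let $j$ and $j'$ be the rows of $c$ and $c'$. Along the sequence of members, $j$ is nondecreasing and $j'$ is nonincreasing. Hence, within this sequence, the difference

$$j-j'=(u-u')-(v-v')$$

determines $j$. Consider the members for which $(u,u')$ has level exactly $i$. By Lemma 6(b), there are at most $40\ell_i\sqrt\ell$ choices of $(u,u')$ and four choices of $v-v'$. These choices determine $j$ and $u$, and thus $c$. The members for which $(v,v')$ has level exactly $i$ are counted symmetrically. Altogether $h\le320\ell_i\sqrt\ell$. ∎

### A.5 Deviation trees

A *term* of an item ending at time $t\ge1$ is one summand on the right side of (2). It consists of a transition at step $t$ and zero, one or two earlier items, called its *premises*. A term is *correct* if its transition is intended and all its premises are true. There are exactly three correct terms at each step, one for each true item. All other terms are *incorrect*.

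A *deviation tree* has an incorrect term at its root. For each false premise of a node, that node has one child, which is a term of the premise. True premises are not expanded. Every node is thus an incorrect term. A node is *faulty* if its transition is not intended.

**Lemma 8.** *A deviation tree with $m$ nodes has at least $m/12$ faulty nodes.*

*Proof.* Let $\phi$ be the number of faulty nodes. Every leaf is faulty, since otherwise it would be a correct term. An intended push is correct, and no replacement is intended. So every non-faulty node is a pop of one of three kinds.

1. *Both premises are false.* There are fewer nodes with two children than leaves, so at most $\phi$ nodes are of this kind.
2. *Only the first premise is false.* Say the node pops stack $a$. Its second premise is the true item for the popped cell, which was pushed at some step $k+1\ge2$. Its child has a transition at step $k$ into state $a$. If the child were not faulty, stack $a$ would pop at step $k$, contrary to (M1). So the child is faulty, and at most $\phi$ nodes are of this kind.
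3. *Only the second premise is false.* Call these nodes *followers*.

At most $3\phi$ nodes are not followers. Each maximal vertical chain of followers has a different non-follower just below it. Call a follower *marked* if its parent is also a follower. Then at most $3\phi$ followers are unmarked, and at least $m-6\phi$ nodes are marked. It suffices to show that at most $m/2$ nodes are marked.

*Each marked node gives a coincidence with the same span as its item.* Let the item be $(s,q,x\to t,a,y)$. The parent's transition is intended, so $y$ is the symbol of the cell $c$ that $M$ pops from stack $a$ at step $t+1$. The node's own first premise is true, starts at $(s,q,x)$, and ends with top symbol $y\neq\bot$. It therefore describes a cell $c'$ with symbol $y$, pushed at step $s+1$. If $c'=c$, the node's item would be the true item of stack $a$ at time $t$. But it is a false premise of the parent. So $(c',c)$ is a coincidence with span $(s,t)$.

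For a node $v$, let $(s_v,t_v)$ be the span of its item and $m_v$ the size of its subtree. The span consists of the spans of its premises followed by one unit link. Each node thus contributes at most three links besides those of its children, and

$$\rho(s_v,t_v)\le3m_v.\tag{5}$$

For the same reason, if $v$ is a proper ancestor of $v'$, then $s_v\le s_{v'}$, $t_{v'}<t_v$, and

$$\rho(s_v,s_{v'})+\rho(t_{v'},t_v)\le3(m_v-m_{v'}).\tag{6}$$

Fix a class from Lemma 7, and call $v$ *big* if $m_v\ge R/3$. By (5) and Lemma 7(a), all marked nodes of this class are big. The big nodes, if there are any, form a subtree with at most $3m/R$ leaves. Cut both edges below every node with two big children. This leaves at most $6m/R$ vertical chains.

For each chain, consider the subtree of its top node minus the subtree of its bottom node. These sets are disjoint, so the differences $m_{\rm top}-m_{\rm bottom}$ sum to at most $m$. Split each chain further according to the value of $\lfloor3(m_v-m_{\rm bottom})/R\rfloor$. This gives at most $9m/R$ pieces in all, and $m_v$ varies by less than $R/3$ on each piece.

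By (6) and Lemma 7(b), each piece contains at most $\theta R$ marked nodes of the class. The class therefore accounts for at most $9\theta m$ marked nodes. Summing over classes gives at most $m/2$. ∎

### A.6 The controller

Let $\eta_0\le1/100$ be a positive absolute constant, to be chosen below. For $t\ge1$, call $\mathbf r_t$ *clear* if each entry $\mathbf r_t[a,y_a(t)]$ is within $\eta_0$ of $1/3$ and the other entries sum to at most $\eta_0$. Here $\mathbf r_t=\alpha_t/Z_t$ is computed from the stored values, before the adversary perturbs it.

The controller implements the finite control of $M$ with saturated units, as in Omlin and Giles (1996). It also lowers the weight of any stack that has become too heavy, using the function

$$\omega(\xi)=\exp\bigl(-3\tanh\tanh(\xi-\tfrac13)\bigr).$$

**Lemma 9.** *For every $\delta\in(0,1)$ there are finite parameters and an $\varepsilon\in(0,\delta)$ such that the following hold in every $\varepsilon$-execution, at every step $t$ for which $\mathbf r_1,\dots,\mathbf r_{t-1}$ are clear.*

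*(a) The output is as required by Theorem 1.*

*(b) Each unintended transition has stored weight at most $\delta$.*

*(c) Each intended transition, with source state $q$, has stored weight within a factor $e^{\pm\delta}$ of $\omega(\sum_y\mathbf r_{t-1}[q,y])$.*

*Proof.* Let $K$ be large. Set every forget gate to $\sigma(-K)$ and every output gate to $\sigma(K)$.

For each tuple $\kappa=(p,b,y_1,y_2,y_3)$ of a control state of $M$, an input symbol and three top symbols other than $\bot$, include a *selector* unit. Its candidate is $\tanh K$, and its input gate is $\sigma(KU_\kappa)$, where

$$U_\kappa=\sum_{\kappa'\to p}\frac{\mathbf h_{t-1}[\kappa']}{\tanh1}+\mathbf x_t[b]+\sum_{a=1}^3 3\,\mathbf r_{t-1}[a,y_a]-\frac92 .$$

The first sum ranges over the selectors whose step of $M$ leads to control state $p$. For step 1, include one further selector for each input symbol $b$, with $U=\mathbf x_t[b]+\mathbf r_{t-1}[q_0,\bot]-3/2$. For each $q\in Q$, include a *balancer* unit with input gate $\sigma(K)$ and candidate $\tanh(\sum_y\mathbf r_{t-1}[q,y]-1/3)$.

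Given a sufficiently small $\zeta>0$, take $K$ large and then $\varepsilon$ small. We claim, by induction on $t$, that:

- all memory cells have absolute value at most 2;
- the selector describing step $t$ is within $\zeta$ of $\tanh1$, and all other selectors are within $\zeta$ of 0;
- each balancer is within $\zeta$ of $\tanh\tanh(\sum_y\mathbf r_{t-1}[q,y]-1/3)$.

For $t\ge2$, $U_\kappa+9/2$ is a sum of five tests: one of the control state, one of the input, and three of top symbols. By induction and clarity, each is within $0.04$ of 1 if it holds and within $0.04$ of 0 if it fails. So $U_\kappa\ge1/4$ for the right tuple and $U_\kappa\le-1/4$ for all others. The step-1 selectors have $U\le-1/4$. At $t=1$, the same bounds single out the right step-1 selector. All quantities multiplied by parameters are bounded, so the adversary's effect on one step tends to zero with $\varepsilon$, uniformly in $t$. The claim follows.

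Give a transition $\tau$ with source state $q$ the logit

$$-K'+K'\sum_{\kappa\text{ prescribing }\tau}\frac{\mathbf h_t[\kappa]}{\tanh1}-3\,\mathbf h_t[\text{balancer }q].$$

Choose $K'$ with $e^{4-K'}\le\delta$, then $\zeta$ small, then $K$ and $\varepsilon$ as above. This gives (b) and (c). For (a), let the output layer threshold the sum of the selectors that lead to accepting states. ∎

### A.7 Every reading is clear

Put $\eta=\eta_0^2$, and apply Lemma 9 with some $\delta\le\eta$ to be chosen below. Fix an $\varepsilon$-execution. In this section, $\Delta$, $\gamma$ and $\alpha$ denote stored values, and all constants in $O(\cdot)$ are absolute.

For an item $I$ with span $(s,t)$, put $\hat\gamma(I)=\gamma[I]Z_s/Z_t$. Normalize the values of its terms by the same factor. A term with transition $\tau$ then has normalized value

$$\Delta_t[\tau]\,\frac{Z_{t-1}}{Z_t}\prod_{\text{premises }J}\hat\gamma(J).\tag{7}$$

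We prove the following by induction on $t\ge1$.

- **(H1)** $Z_t\ge Z_{t-1}/10$.
- **(H2)** The incorrect terms at step $t$ have total normalized value at most $\eta$.
- **(H3)** The reading $\mathbf r_t$ is clear.

Let $I=(s,q,x\to t,a,y_a(t))$ be the true item of stack $a$. Define

$$A_a(t)=\alpha_t[a,y_a(t)],\qquad P_a(t)=\alpha_s[q,x]\,\gamma[I],$$

and let $C_a(t)$ be $\alpha_s[q,x]$ times the unnormalized value of the correct term of $I$.

We first note a consequence of (H2). Every entry of $\alpha_s$ is at most $Z_s$, so incorrect terms contribute $O(\eta)Z_t$ to the entries of $\alpha_t$ in total. Also $C_a(t)\le Z_t/(1-\varepsilon)^2$. Hence

$$A_a(t)=C_a(t)+O(\eta)Z_t,\qquad P_a(t)=C_a(t)+O(\eta)Z_t,\tag{8}$$

and the other entries of $\alpha_t$ sum to $O(\eta)Z_t$. Together with (H3), this gives

$$P_a(t)=(1+O(\eta))A_a(t).\tag{9}$$

Now assume (H1)–(H3) at all steps before $t$, so that Lemma 9 applies up to step $t$.

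**Proof of (H1).** Let $W_a$ be the weight of the intended transition of stack $a$ at step $t$. Suppose that $t\ge2$. If the stack pushes, then $C_a(t)=A_a(t-1)W_a$. If it pops a cell pushed at step $k+1$, then $k\ge1$ by (M1), and (9) gives

$$C_a(t)=P_a(k)\,\frac{P_a(t-1)}{A_a(k)}\,W_a=(1+O(\eta))A_a(t-1)W_a.$$

Write $\xi=A_a(t-1)/Z_{t-1}$. The total reading of state $a$ at time $t-1$ is $\xi+O(\eta)$. So in either case, Lemma 9(c) gives

$$C_a(t)=(1+O(\eta))\,\xi\,\omega(\xi)\,Z_{t-1}.$$

The function $\xi\omega(\xi)$ has value $1/3$ and derivative 0 at $\xi=1/3$. Since $|\xi-1/3|\le\eta_0$ and $\eta=\eta_0^2$,

$$C_a(t)=\bigl(\tfrac13+O(\eta)\bigr)Z_{t-1}.$$

For $t=1$ we instead have $C_a(1)=(1+O(\eta))\,\omega(1)Z_0$, where $\omega(1)>1/5$. In both cases the three values $C_a(t)$ agree up to a factor $1+O(\eta)$. The inequality $Z_t\ge(1-\varepsilon)^2\sum_aC_a(t)$ then gives (H1), for small enough $\eta_0$.

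**Proof of (H2).** Let $J=(s,q,x\to k,r,y)$ be a true item with $1\le k<t$. By (3), $Z_k\ge(1-\varepsilon)\alpha_s[q,x]\gamma[J]$. Moreover $\alpha_s[q,x]\ge Z_s/4$, by (H3) at time $s$ or because $s=0$. Thus $\hat\gamma(J)\le5$. The initial item has $\hat\gamma=1$.

For a false item $J$, the value $\hat\gamma(J)$ is at most twice the sum of the normalized values of its terms. False items ending at time 0 have weight zero. Starting from (7), expand all false premises recursively, and bound the true ones by 5. Intended transitions have weight at most $e^4$, unintended ones have weight at most $\delta$, and (H1) holds through step $t$. The quantity in (H2) is therefore at most

$$\sum_{\substack{\text{deviation trees}\\ \text{rooted at step }t}}G^{\,\#\text{nodes}}\;\delta^{\,\#\text{faulty nodes}},\qquad G=500e^4.$$

Let $N$ be the number of transitions of the PDA. We claim that at most $(4N)^m$ of these trees have $m$ nodes. List the nodes in preorder, recording for each its transition and which of its premises are false. This list and the root's step $t$ determine the tree, by induction on its size:

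- A push term is determined by its transition and $t$.
- In any other term, the last premise ends at time $t-1$ in the transition's source state. If it is true, these facts determine it. If it is false, it is determined inductively.
- In a pop term, the start of the last premise gives the end of the first premise, which is then determined in the same way.

By Lemma 8, the sum is at most

$$\sum_{m\ge1}\bigl(4NG\delta^{1/12}\bigr)^m.$$

Choose $\delta$ so that this is at most $\eta$. The choice depends on $M$, but not on $t$, the input or the execution. This proves (H2).

**Proof of (H3).** Equation (8) now holds at step $t$, and $Z_t=\sum_aC_a(t)+O(\eta)Z_t$. The three values $C_a(t)$ agree up to a factor $1+O(\eta)$. So $\mathbf r_t[a,y_a(t)]=1/3+O(\eta)$, and the other entries sum to $O(\eta)$. Since $\eta=\eta_0^2$, the reading is clear if $\eta_0$ is a sufficiently small absolute constant.

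This completes the induction. Every reading is clear, and Lemma 9(a) proves Theorem 1. ∎

## B Proof of Corollary 2

(a) A sweeping machine can store in each cell a copy of a fixed number of the cells written just before it. It can then see that far ahead during the next sweep, and it can remember recent cells in its control.

Record up to and including the first $\#$, or the first $b$. Compare the second part of the input with the tape during sweep 1, and the third part, if there is one, during sweep 2. The head is always within a bounded distance of the cell it needs, so the answer is known upon reading `EOS`. Apply Theorem 1.

(b) Record $w\cdot\texttt{EOS}$. Then simulate the Turing machine as in Section A.2, with row 0 as its input tape, and keep its answer in the control once it halts. This takes $O(T(|w|))$ sweeps, each of length $O(T(|w|))$. Apply Theorem 1.

(c) One direction follows from (b). For the other, suppose that a network robustly recognizes $L$ with a polynomial delay and tolerance $\varepsilon$. Replace its parameters by rationals within $\varepsilon$. Simulate it, rounding $\mathbf h,\mathbf c,\mathbf r$ to within $\varepsilon$ and rounding $\Delta,\gamma,\alpha$ to relative error at most $\varepsilon$.

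The entries of $\Delta$ lie between two positive constants. So the nonzero entries of $\gamma$ and $\alpha$ at step $t$ lie between $2^{-O(t)}$ and $2^{O(t)}$, and the entries of $\mathbf c_t$ are $O(t)$. The simulation therefore takes polynomial time. It is an $\varepsilon$-execution, so approximating its last output to within $1/10$ decides $L$. ∎

## C Proof of Theorem 3

Let $\varepsilon$ be the network's tolerance, and consider its unperturbed execution on a string of length $n$. Since $\mathbf h_t$ is bounded, all action probabilities are at least some constant $\beta>0$.

Fix one stack and $1\le i\le n$. Unrolling (1) for $i$ steps gives

$$V_n[i]=\sum_d\Pr[X=d]\,V_{n-i}[i+d],\qquad V_n[i+1]=\sum_d\Pr[X=d]\,V_{n-i}[i+1+d].$$

Here $X$ is a sum of $i$ independent variables in $\{-1,0,1\}$, each taking every value with probability at least $\beta$. The top boundary plays no role in these $i$ steps.

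Each variable is a mixture that, with probability $2\beta$, is a fair coin on $\{0,1\}$. Let $Y\sim\mathrm{Bin}(i,2\beta)$ be the number of such coins. The distribution $\mathrm{Bin}(k,1/2)$ and its unit shift have $\ell^1$ distance twice its largest probability, which is at most $2/\sqrt{k+1}$. Adding an independent variable does not increase this distance. Stack entries lie in $[-1,1]$, so

$$\|V_n[i]-V_n[i+1]\|_\infty\le\mathbb E\frac2{\sqrt{Y+1}}\le\frac2{\sqrt{2\beta(i+1)}},$$

using Jensen's inequality and $\mathbb E[1/(Y+1)]\le1/(2\beta(i+1))$.

Also $V_n[i]=0$ for $i\ge n$. The total variation of the stack along its depth is therefore $O(\sqrt n)$. Cut the depths $0,\dots,n$ greedily into $O(\sqrt n)$ intervals, on each of which the cells stay within $\varepsilon/4$ of the first cell. Define the *summary* of the input to consist of:

- these intervals, for every stack;
- their first cells, rounded to within $\varepsilon/4$;
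- $\mathbf h_n$ and $\mathbf c_n$, rounded to within $\varepsilon/2$.

Since $\|\mathbf c_n\|_\infty\le n$, there are $2^{O(\sqrt n\log n)}$ summaries.

Suppose that $w$ and $w'$ have length $n$ and the same summary, and let $z$ be any suffix. After $n$ steps, their controller states and all their stack cells differ by at most $\varepsilon$. On input $w'z$, let the adversary do nothing for $n$ steps. At step $n+1$ it replaces $\mathbf h_n,\mathbf c_n,\mathbf r_n$ by their values in the unperturbed execution on $wz$. It replaces every later reading in the same way.

From step $n+1$ onward, the two controllers emit identical actions. The update (1) is a convex combination, so the stacks stay within $\varepsilon$ of each other, and all the replacements are allowed. The two inputs have the same length, hence the same delay, and their last outputs agree. Thus $wz\in L$ if and only if $w'z\in L$, which proves the bound.

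For $\{w\#w^R\}$, the $2^n$ binary strings of length $n$ are pairwise inequivalent, so this language violates the bound. ∎
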